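# When Nearest Is Best in Structured Preconditioning: Reflections, Jordan Normal Spaces, and Uniform Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured preconditioner is usually built by approximating a matrix, but it is judged by the condition number it leaves. We determine the families for which these two aims agree. Among complete totally geodesic, scale-closed families of positive-definite matrices, the affine-invariant nearest point is always a best preconditioner exactly for four types: two-block, complex, pseudo-orthogonal, and symplectic. For every other such family, no differentiable formula returns a best preconditioner. No such formula even guarantees the optimal condition number raised to the power $1+1/1400$, whatever the dimension. For arbitrary smooth families, nearest is locally best if and only if the normal spaces have one of two Jordan structures. Finally, if a family has $o(d^2)$ parameters and contains the positive diagonal matrices, no differentiable formula has an exponent below $2-o(1)$. Jacobi scaling shows that this bound is asymptotically sharp. Versions for nearest-point selection hold at arbitrarily large condition numbers.

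**Key words.** structured preconditioning, condition number, affine-invariant metric, Lie triple system, contractive projection

**MSC codes.** 15B48, 17C65, 53C35, 65F08, 65F35

## 1. Introduction

Let $H\in\mathbb S^d_{++}$ and let $\mathfrak F\subset\mathbb S^d_{++}$ be a family of admissible preconditioners. A *nearest* member $P(H)$ minimizes the affine-invariant distance
$$d_{\rm AI}(G,H)=\|\log(G^{-1/2}HG^{-1/2})\|_F .$$
A *best* member attains
$$K^\star(H)=\inf_{G\in\mathfrak F}\kappa(G^{-1}H),$$
where $\kappa$ is the ratio of the extreme eigenvalues.

In a few families the second problem has an explicit solution. Block Jacobi is optimal when there are two blocks [2, 3]. Li [1] proved that the nearest Kronecker product is best for factor sizes $2\times2$, and that this fails for $2\times3$. These results leave open which structures admit such a theorem, and whether a different formula could repair the failures.

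We answer both questions for all geodesic families, in the sense of Section 3. Each positive case is the fixed set of a reflection of the cone, and the optimum is the midpoint between $H$ and its mirror image. Without a reflection, every differentiable formula fails by a uniform margin. Two further results remove the convexity assumption.

**Contributions.**

1. We classify the geodesic families in which nearest is best, and prove a dimension-free gap for all differentiable rules on the others (Theorem 4.1). This decides the question for block and Kronecker families with any number of blocks or factors.
2. We give a necessary and sufficient condition for local coincidence on any smooth family (Theorem 5.3). Among sparsity patterns, it holds only when the forced zeros form a single rectangle.
3. We show that broad classes of families with subquadratic size lose an exponent $2-o(1)$ (Theorems 6.1 and 6.2). On the hard inputs, the nearest preconditioner almost squares the original condition number.

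**Organization.** Section 2 discusses earlier work, and Section 3 reduces preconditioning rules to linear projections. Sections 4–6 state the results. Sections 7 and 8 contain examples and limitations. All proofs are in Appendix A.

## 2. Related Work

**Optimal scaling.** Two-block optimality goes back to Forsythe and Straus [2] and Eisenstat, Lewis, and Schultz [3]. Jambulapati et al. [4] proved that Jacobi scaling achieves $(K^\star)^2$ in the diagonal family and that the exponent is tight for that rule. Doğan, Ergür, and Tsigaridas [5] established geodesic convexity of condition-number minimization over self-adjoint groups.

The closest work is [1]. It gives a subgradient test for whether the nearest point is best for a given $H$, and it leaves dimension-minimal separation for three or more factors open. We determine the families that pass this test for every $H$.

**Affine-invariant approximation.** The geometry is described in [6], and Mostow's description of totally geodesic submanifolds is presented in [7]. Lim [8] computed projections onto fixed sets of involutive congruences. The midpoint argument for sufficiency in Theorem 4.1 belongs to this line of work; the converse and the gap are the new parts. Nearness problems with unitarily or orthogonally invariant constraints are treated in [9, 10].

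**Contractive projections.** Jordan structure is known to govern contractive projections in the operator norm [11, 12], and bicontractive projections come from involutions [13]. Our setting uses the spread seminorm and bounds only one of the two complementary projections. Differentiating a retraction to obtain a projection is a classical device [14]. Theorem 4.1 has an analogue in the norm gap for idempotent Schur multipliers [15], and Theorem 6.1 is in the spirit of the Daugavet equation [16].

| Question | Earlier result | Result here |
|---|---|---|
| Nearest equals best | Individual families; a test for one $H$ | Classification of the families |
| Failure of coincidence | One rule, $2\times3$ Kronecker [1] | Uniform gap for all differentiable rules |
| Exponent two | Jacobi scaling [4] | Lower bound for general subquadratic families |

## 3. Structured Families and Preconditioning Rules

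Write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, let $\|\cdot\|$ be the Euclidean or operator norm, and set
$$\operatorname{osc}Z=\lambda_{\max}(Z)-\lambda_{\min}(Z)=2\min_c\|Z-cI\|.$$
If $W$ is a difference of two density matrices, then $\langle W,Z\rangle\le\operatorname{osc}Z$. We also use
$$\operatorname{osc}(\log H-\log G)\le\log\kappa(G^{-1}H),\qquad \|\log H-\log G\|_F\le d_{\rm AI}(G,H).\tag{3.1}$$
The first inequality follows from operator monotonicity of the logarithm. The second is the exponential metric increasing property [6, Ch. 6].

**Definition 3.1 (Families).** A *smooth family* is a nonempty smooth embedded submanifold $\mathfrak F\subset\mathbb S^d_{++}$ without boundary that is invariant under positive scaling. Its whitened tangent and normal spaces are
$$\mathcal L_G=G^{-1/2}(T_G\mathfrak F)G^{-1/2},\qquad \mathcal N_G=\mathcal L_G^\perp.$$
It is a *geodesic family* if it is also closed and geodesically convex.

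Always $I\in\mathcal L_G$. Congruence preserves both objectives and changes these spaces by orthogonal conjugation, so any chosen point can be moved to $I$. The geodesic families through $I$ are exactly the sets $\exp\mathcal L$, where $\mathcal L\ni I$ is a *Lie triple system*: $[\mathcal L,[\mathcal L,\mathcal L]]\subset\mathcal L$. For these families, $\mathcal L_G=\mathcal L$ at every point, and $P(H)$ exists and is unique for every $H$ [7].

**Definition 3.2 (Exponent of a rule).** A *rule at* $G_0\in\mathfrak F$ is a map $R$ from a neighborhood of $G_0$ in $\mathbb S^d_{++}$ into $\mathfrak F$ that is differentiable at $G_0$. It has *exponent* $\Gamma\ge1$ if
$$\kappa(R(H)^{-1}H)\le K^\star(H)^\Gamma\qquad\text{for all $H$ near $G_0$}.$$

Jacobi scaling, partial-trace Kronecker formulas, and fixed-pattern incomplete Cholesky factorization are rules at $I$. By the tubular neighborhood theorem, $P$ is a rule at every point of a smooth family. Excluding an exponent locally also excludes it as a global guarantee.

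**Lemma 3.3 (Linearization).** If a rule at $G_0$ has exponent $\Gamma$, there is a linear projection $\Pi$ of $\mathbb S^d$ onto $\mathcal L=\mathcal L_{G_0}$ such that
$$\operatorname{osc}(Z-\Pi Z)\le\Gamma\operatorname{osc}Z\qquad(Z\in\mathbb S^d).\tag{3.2}$$
For the rule $P$, this projection is orthogonal.

Put $\varepsilon=\sqrt{\Gamma^2-1}$. Call unit vectors $x,y$ a *normal pair* if $x^\top Yy=0$ for every $Y\in\mathcal L$. Such vectors are orthogonal, since $I\in\mathcal L$.

**Lemma 3.4 (Locality).** Assume (3.2). If $x,y$ is a normal pair and $Zx=Zy=0$, there is a scalar $c$ with
$$\|(\Pi Z-cI)x\|\le\varepsilon\|Z\|,\qquad\|(\Pi Z-cI)y\|\le\varepsilon\|Z\|.$$

Thus a nearly optimal rule barely changes its action on a normal pair when the input changes elsewhere.

## 4. Reflection Families and Uniform Separation

### 4.1. The four types

Let $U$ be orthogonal with $U^2=\pm I$. Define involutions of the cone by
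$$\sigma_U^+(G)=UGU^\top,\qquad\sigma_U^-(G)=(\det G)^{2/d}\,UG^{-1}U^\top .$$
Their fixed sets are $\exp\mathcal L_U^\pm$, where
$$\mathcal L_U^+=\{X\in\mathbb S^d:XU=UX\},\qquad\mathcal L_U^-=\mathbb RI\oplus\{X\in\mathbb S^d:XU=-UX\}.$$
A *reflection family* is a congruent image of one of these sets. Up to orthogonal conjugation, $U$ is $\operatorname{diag}(I_p,-I_q)$ or the standard symplectic matrix $J$.

| Type | $U$ | Sign | Members |
|---|---|---|---|
| Two-block | $\operatorname{diag}(I_p,-I_q)$ | $+$ | $\operatorname{blockdiag}(G_1,G_2)$ |
| Complex | $J$ | $+$ | Hermitian matrices of order $d/2$, in real form |
| Pseudo-orthogonal | $\operatorname{diag}(I_p,-I_q)$ | $-$ | $GUG=cU$ for some $c>0$ |
| Symplectic | $J$ | $-$ | $GJG=cJ$ for some $c>0$ |

The case $q=0$ gives the full cone in the first row and the scalar matrices in the third.

### 4.2. Classification

**Theorem 4.1 (Nearest versus best in geodesic families).** For a geodesic family $\mathfrak F$, the following are equivalent.

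1. $P(H)$ is a best preconditioner for every $H\in\mathbb S^d_{++}$.
2. Some rule at some point of $\mathfrak F$ has exponent $1$.
3. Some rule at some point of $\mathfrak F$ has exponent $1+1/1400$.
4. $\mathfrak F$ is a reflection family.

If $\mathfrak F$ is the fixed set of $\sigma=\sigma_U^\pm$, and $\#$ denotes the geometric mean, then
$$P(H)=H\,\#\,\sigma(H),\qquad K^\star(H)=\kappa\big(\sigma(H)^{-1}H\big)^{1/2}.\tag{4.1}$$

The implication from 3 to 4 rests on two linear statements. The first needs no Lie structure.

**Proposition 4.2 (Reducible spaces).** Let $\mathcal B$ be the space of symmetric matrices that are block diagonal for a nontrivial orthogonal splitting $\mathbb R^d=V_1\oplus V_2$. If a subspace $\mathcal L$ satisfies $\mathbb RI\subsetneq\mathcal L\subsetneq\mathcal B$, then (3.2) forces $\varepsilon\ge1/26$.

**Proposition 4.3 (Irreducible spaces).** Let $d\ge2$, and let $\mathcal L\ni I$ be a Lie triple system with no proper nonzero invariant subspace in $\mathbb R^d$. If (3.2) holds with $\varepsilon<1/26$, then $\mathcal L$ is one of the spaces $\mathcal L_U^\pm$.

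**Corollary 4.4 (Blocks and tensors).** A block-diagonal family is a reflection family if and only if it has at most two blocks. A Kronecker family with at least two factors, all of size at least two, is a reflection family if and only if it has exactly two factors, both of size two. In that case
$$K^\star(H)=\frac{\max_i|\lambda_i((J\otimes J)H)|}{\min_i|\lambda_i((J\otimes J)H)|}.\tag{4.2}$$

The $2\times2$ theorem of [1] is therefore the pseudo-orthogonal case of signature $(2,2)$. The moduli in (4.2) are the spin-flip eigenvalues used by Wootters [17].

## 5. Smooth Families and Jordan Normal Spaces

**Definition 5.1 (Jordan type).** A space $\mathcal N$ of traceless symmetric matrices has *Jordan type* if at least one of the following holds.

- *Cubic type:* $N^3\in\mathcal N$ for every $N\in\mathcal N$.
- *Quadratic type:* there is an orthogonal projector $E$ such that $EN=N$ and $N^2\in\mathcal N+\mathbb RE$ for every $N\in\mathcal N$.

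These are, respectively, the traceless Jordan triple systems and the traceless parts of Jordan algebras. For traceless $N\ne0$, let $Q_+$ and $Q_-$ be its top and bottom spectral projectors, each normalized to trace one. Put $D(N)=Q_+-Q_-$.

**Lemma 5.2 (Spread-contractive projections).** For a space $\mathcal N$ of traceless symmetric matrices, the following are equivalent:

- (a) orthogonal projection onto $\mathcal N$ does not increase $\operatorname{osc}$;
- (b) $D(N)\in\mathcal N$ for every nonzero $N\in\mathcal N$;
- (c) $\mathcal N$ has Jordan type.

**Theorem 5.3 (Local coincidence).** Let $\mathfrak F$ be a smooth family and $G_0\in\mathfrak F$. Then $P(H)$ is best in all of $\mathfrak F$ for every $H$ near $G_0$ if and only if $\mathcal N_G$ has Jordan type for every $G\in\mathfrak F$ near $G_0$.

**Corollary 5.4 (Sparsity patterns).** Let $\mathcal Z$ be a nonempty set of unordered off-diagonal positions, and let $\mathfrak F$ consist of the positive-definite matrices that vanish there. Nearest is best for all $H$ near $I$ if and only if
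$$\mathcal Z=\{\{i,j\}:i\in A,\ j\in B\}$$
for two disjoint index sets $A$ and $B$.

## 6. Subquadratic Families and Squaring

**Theorem 6.1 (Squaring barrier).** Let $\mathfrak F\ni I$ be a smooth family of dimension $n$. Suppose that some $X\in\mathcal L_I$ has $\|X\|=1$ and has both $1$ and $-1$ as eigenvalues of multiplicity at least $p\ge1$. Put
$$\delta=\frac1p+\frac{2n}{p^2}.$$

- (a) Every exponent of every rule at $I$ is at least $2-6\delta$.
- (b) If $\mathfrak F$ is geodesic, then for every $K>1$ there is $H$ with $\kappa(H)=K$ and $\kappa(P(H)^{-1}H)\ge K^{2-2\sqrt\delta}$.

If $\mathfrak F$ contains the positive diagonal matrices, one may take $p=\lfloor d/2\rfloor$. Then $\delta\to0$ whenever $n=o(d^2)$. This covers sparse matrices, sparse inverses, and sparse Cholesky factors with fixed patterns. Relative to the optimum in its own family, none of these has a differentiable construction that asymptotically improves on the exponent $2$ of Jacobi scaling [4]. Circulant, Toeplitz, and Kronecker families also allow $p=\Omega(d)$.

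For finitely stored preconditioners, no smoothness is needed.

**Theorem 6.2 (Finite storage).** Let $d=2p\ge8$, $1\le k\le p$, $K>1$, and $H_0=\operatorname{diag}(KI_p,I_p)$. Let $\mathfrak F\ni H_0$ be any set of at most $2^{k^2}$ positive-definite matrices. There is $H$ with $\kappa(H)=K$ such that, for all $\Lambda\ge1$ and $G\in\mathfrak F$,
$$d_{\rm AI}(G,H)\le\Lambda\,d_{\rm AI}(H,\mathfrak F)\quad\Longrightarrow\quad\kappa(G^{-1}H)\ge K^{\,2-32(1+\Lambda)\sqrt{k/d}}.$$

With $o(d^2)$ bits, every constant-factor nearest approximation to this $H$ almost squares its condition number.

## 7. Exact Checks

**Three factors.** Index a diagonal $8\times8$ matrix by $s\in\{\pm1\}^3$ and set
$$L=s_1s_2+s_1s_3+s_2s_3+3s_1s_2s_3.$$
It is orthogonal to the Kronecker tangent space, so $P(e^{tL})=I$. Its values are $6,2,0,-4$, while $L-s_1-s_2-s_3$ takes only the values $3$ and $-5$. For $t>0$, the nearest point therefore gives condition number $e^{10t}$, whereas $K^\star\le e^{8t}$. Thus three-factor separation already occurs in dimension eight, the smallest possible.

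**The closed formula.** For $A\in\mathbb S^2_{++}$, the eigenvalues of $JA$ are $\pm i\sqrt{\det A}$. Hence (4.2) returns $1$ on every Kronecker product, as it must.

**Scalar plus low rank.** Consider the matrices $cI+B$ with $c>0$ and $B\succeq0$ of fixed rank less than $d$. The normal space consists of the traceless matrices supported on $\ker B$. It has quadratic type, so Theorem 5.3 gives local coincidence.

## 8. Discussion

Among geodesic families, an optimal differentiable formula exists only when a reflection supplies one. In all other cases, an algorithm that attains $K^\star$ must depend nondifferentiably on its input at every point of the family.

The constant $1/1400$ is not claimed to be sharp. The witnesses for Theorems 4.1 and 6.1(a) lie near the family, while Theorems 6.1(b) and 6.2 hold at every value of $\kappa(H)$. For nongeodesic families, we characterize optimality of the nearest point but not of arbitrary rules. All lower bounds concern worst-case condition numbers and do not exclude useful eigenvalue clustering.

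## References

1. Z. Li, *Structured preconditioning in affine-invariant geometry: projection, certificates, and Kronecker separation*, arXiv:2607.12286.
2. G. E. Forsythe and E. G. Straus, *On best conditioned matrices*, Proc. Amer. Math. Soc. 6 (1955).
3. S. C. Eisenstat, J. W. Lewis, and M. H. Schultz, *Optimal block diagonal scaling of block 2-cyclic matrices*, Linear Algebra Appl. 44 (1982).
4. A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian, *Structured semidefinite programming for recovering structured preconditioners*, arXiv:2310.18265.
5. M. L. Doğan, A. Ergür, and E. Tsigaridas, *Optimal preconditioning is a geodesically convex optimization problem*, arXiv:2512.06618.
6. R. Bhatia, *Positive Definite Matrices*, Princeton University Press, 2007.
7. A. B. Tumpach and G. Larotonda, *Totally geodesic submanifolds in the manifold SPD of symmetric positive-definite real matrices*, arXiv:2405.20784.
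8. Y. Lim, *Best approximation in Riemannian geodesic submanifolds of positive definite matrices*, Canad. J. Math. 56 (2004).
9. R. Bhatia and T. Jain, *Approximation problems in the Riemannian metric on positive definite matrices*, Ann. Funct. Anal. 5 (2014).
10. R. T. Wang, *Matrix nearness problems via Lie algebra*, arXiv:2611.28046.
11. J. Arazy and Y. Friedman, *Contractive projections in $C_1$ and $C_\infty$*, Mem. Amer. Math. Soc. 13 (1978).
12. E. G. Effros and E. Størmer, *Positive projections and Jordan structure in operator algebras*, Math. Scand. 45 (1979).
13. Y. Friedman and B. Russo, *Conditional expectation and bicontractive projections on Jordan $C^*$-algebras and their generalizations*, Math. Z. 194 (1987).
14. J. Lindenstrauss, *On nonlinear projections in Banach spaces*, Michigan Math. J. 11 (1964).
15. L. Livshits, *A note on 0–1 Schur multipliers*, Linear Algebra Appl. 222 (1995).
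16. I. K. Daugavet, *On a property of completely continuous operators in the space $C$*, Uspekhi Mat. Nauk 18 (1963).
17. W. K. Wootters, *Entanglement of formation of an arbitrary state of two qubits*, Phys. Rev. Lett. 80 (1998).
18. A. W. Knapp, *Lie Groups Beyond an Introduction*, 2nd ed., Birkhäuser, 2002.
19. W. Lichtenstein, *A system of quadrics describing the orbit of the highest weight vector*, Proc. Amer. Math. Soc. 84 (1982).
20. A. L. Onishchik, *Topology of Transitive Transformation Groups*, Barth, 1994. See also D. N. Akhiezer, *Lie Group Actions in Complex Analysis*, Vieweg, 1995, §3.3.
21. E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

## Appendix A. Proofs

### A.1. Linearization and locality

**Proof of Lemma 3.3.** Assume $G_0=I$, and rescale $R(H)$ to have determinant $\det H$. This preserves differentiability and the exponent. For $H\in\mathfrak F$ near $I$ we have $K^\star(H)=1$, so $R(H)=H$. Hence $\Pi=DR(I)$ maps into $\mathcal L$ and is the identity on $\mathcal L$. As $t\downarrow0$,
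$$\log\kappa(R(e^{tZ})^{-1}e^{tZ})=t\operatorname{osc}(Z-\Pi Z)+o(t),\qquad\log K^\star(e^{tZ})\le t\operatorname{osc}Z.$$
This gives (3.2). The map $P$ already preserves determinants, because $I$ is tangent. Its derivative at a point of the submanifold is the orthogonal projection. ∎

**Proof of Lemma 3.4.** Assume $\|Z\|=1$. The matrices $Z_\pm=xy^\top+yx^\top\pm Z$ have norm one. By (3.2), there are $Y_\pm\in\Pi Z_\pm+\mathbb RI\subset\mathcal L$ with $\|Z_\pm-Y_\pm\|\le\Gamma$. Since $Z_\pm x=y$ and $y\perp Y_\pm x$,
$$1+\|Y_\pm x\|^2=\|(Z_\pm-Y_\pm)x\|^2\le\Gamma^2.$$
The same holds with $x$ and $y$ exchanged. The matrix $(Y_+-Y_-)/2\in\Pi Z+\mathbb RI$ satisfies both claimed bounds. ∎

Write $\ell_{xy}(Z)=x^\top Zx-y^\top Zy$. For a normal pair, the lemma implies
$$|\ell_{xy}(\Pi Z)|\le2\varepsilon\|Z\|\qquad\text{whenever }Zx=Zy=0.\tag{A.1}$$

### A.2. The classification

**Proof of Proposition 4.2.** All unit vectors $x\in V_1$, $y\in V_2$ form normal pairs. Define
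$$a(x,y)=\ell_{xy}(\Pi(xx^\top)),\qquad b(x,y)=-\ell_{xy}(\Pi(yy^\top)).$$
Applying (A.1) to $I-xx^\top-yy^\top$ gives $|a(x,y)-b(x,y)|\le2\varepsilon$.

Let $E$ project onto a plane in $V_1$, and let $u,v$ be any orthonormal basis of that plane. Apply Lemma 3.4 to $uu^\top$ with the pair $v,y$, and to $vv^\top$ with the pair $u,y$. This gives $|u^\top(\Pi E)v|\le2\varepsilon$. Since the basis is arbitrary, the compression of $\Pi E$ to the plane has spread at most $4\varepsilon$.

By (A.1), we also have $|a(u,y)-\ell_{uy}(\Pi E)|\le2\varepsilon$. Thus changing $x$ changes $a(x,y)$ by at most $8\varepsilon$; this is trivial if $\dim V_1=1$. Symmetrically, changing $y$ changes $b(x,y)$ by at most $8\varepsilon$. Consequently
$$|a(x,y)-b(x',y')|\le18\varepsilon\qquad\text{for all }x,y,x',y'.\tag{A.2}$$

Now let $Z\in\mathcal B$ be nonscalar with $\Pi Z=tZ$, where $t\in\{0,1\}$. The maximum of $|\ell_{xy}(Z)|$ is positive and is attained at eigenvectors $x,y$, with eigenvalues $\xi,\eta$. Rescale $Z$ so that $\xi-\eta=1$. Every eigenvalue of one block is then within $1$ of every eigenvalue of the other, so $\operatorname{osc}Z\le2$. The matrices
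$$Z-\eta I-xx^\top,\qquad Z-\xi I+yy^\top$$
annihilate $x,y$ and have norm at most $2$. By (A.1), both $a(x,y)$ and $b(x,y)$ lie within $4\varepsilon$ of $t$.

Both values of $t$ occur. For $t=1$, use a nonscalar element of $\mathcal L$. For $t=0$, use $B-\Pi B$ with $B\in\mathcal B\setminus\mathcal L$. Now (A.2) gives $1\le26\varepsilon$. ∎

The next proof uses two published results. Let $\mathfrak h\subset\mathfrak{sl}_d(\mathbb C)$ be semisimple and irreducible, and let $\mathcal O\subset\mathbb P^{d-1}$ be the orbit of a highest-weight line.

- *Kostant's theorem* [19]. The orbit $\mathcal O$ is an intersection of quadrics. In particular, if it is a hypersurface, it is a smooth quadric.
- *Onishchik's classification* [20], specialized to projective spaces and quadrics. If $\mathcal O=\mathbb P^{d-1}$, then $\mathfrak h$ is $\mathfrak{sl}_d$ or $\mathfrak{sp}_d$. If $\mathcal O$ is a smooth quadric, then $\mathfrak h$ is $\mathfrak{so}_d$, or $\mathfrak g_2$ with $d=7$, or $\mathfrak{so}_7$ in its spin representation with $d=8$.

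**Proof of Proposition 4.3.**

*Step 0: roots and weights.* Let $\mathcal L_0$ be the traceless part of $\mathcal L$. The Lie algebra $\mathfrak g=[\mathcal L,\mathcal L]\oplus\mathcal L_0$ is closed under transposition, hence reductive. A symmetric central element is scalar by irreducibility, so it vanishes. A skew central element is orthogonal to all commutators, so it also vanishes. Thus $\mathfrak g$ is semisimple.

We use standard restricted-root theory [18, Ch. VI]. Choose a maximal abelian subspace $\mathfrak a\subset\mathcal L_0$ and identify it with its dual. Write $\mathbb R^d=\bigoplus V_\mu$ for the orthogonal weight decomposition and $\mathfrak g_\alpha$ for the root spaces. Then $\mathfrak g_\alpha V_\mu\subset V_{\mu+\alpha}$, $\mathfrak g_\alpha^\top=\mathfrak g_{-\alpha}$, and
$$\mathcal L=\mathbb RI\oplus\mathfrak a\oplus\bigoplus_{\pm\alpha}\mathcal L_\alpha,\qquad\mathcal L_\alpha=\{E+E^\top:E\in\mathfrak g_\alpha\}.$$
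Unit weight vectors therefore form a normal pair whenever their weights differ by neither zero nor a root. No multiple $j\alpha$ with $j\ge3$ is a root.

For $E\in\mathfrak g_\alpha$ we have $[E,E^\top]=\|E\|_F^2\,\alpha$. Normalize $E$ so that this equals $\alpha^\vee=2\alpha/\langle\alpha,\alpha\rangle$, and put $X_\alpha=E+E^\top$. By $\mathfrak{sl}_2$ theory, $X_\alpha$ and $\alpha^\vee$ have the same spectrum, which is integral and symmetric. Moreover, $\mu-j\alpha$ is a weight for $0\le j\le\langle\mu,\alpha^\vee\rangle$.

Call the weights of maximal length *extreme*, and call unit vectors in their weight spaces extreme. By irreducibility, the extreme weights form one Weyl orbit whose convex hull contains all weights. In particular, they span $\mathfrak a$.

Let $x\in V_\mu$ be extreme. If $\langle\mu,\alpha\rangle\ge0$, then $\mu+\alpha$ is too long to be a weight, so $\mathfrak g_\alpha x=0$. The commutator identity now gives, for every root,
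$$\|Yx\|^2=\tfrac12|\langle\mu,\alpha\rangle|\,\|Y\|_F^2\quad(Y\in\mathcal L_\alpha),\qquad\|X_\alpha x\|^2=|\langle\mu,\alpha^\vee\rangle|.\tag{A.3}$$
Hence
$$\mathcal Lx=\mathbb Rx\oplus\bigoplus_{\langle\mu,\alpha\rangle>0}\mathfrak g_{-\alpha}x,\qquad\dim\mathfrak g_{-\alpha}x=\dim\mathfrak g_\alpha\ \text{ in each summand}.$$
The numbers $k=d-\dim\mathcal Lx$ and $r=\dim V_\mu$ are therefore independent of the extreme vector $x$, and $k\ge r-1$.

*Step 1: $\|X_\alpha\|\le4$.* Suppose $m=\|\alpha^\vee\|\ge5$. Choose $\mu$ with $\langle\mu,\alpha^\vee\rangle=m$, and unit vectors $x_j\in V_{\mu-j\alpha}$ for $0\le j\le m$. Both $x_0,x_m$ and $x_1,x_{m-1}$ are normal pairs.

Let $Z=x_0x_0^\top-x_mx_m^\top$, and let $h$ be the $\mathfrak a$-component of $\Pi Z$. The matrix $Z-\alpha^\vee/m$ annihilates the first pair, and $Z$ annihilates the second. Both have norm at most one, so (A.1) gives
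$$|m\langle\alpha,h\rangle-2|\le2\varepsilon,\qquad|(m-2)\langle\alpha,h\rangle|\le2\varepsilon.$$
This implies $\frac35(1-\varepsilon)\le\varepsilon$, a contradiction.

*Step 2: a forbidden configuration.* Assume $k\ge1$. For extreme $x$, define
$$(W_x,C)=\begin{cases}(\mathbb Rx\oplus(\mathcal Lx)^\perp,\ 1)&\text{if }k=1,\\(\mathbb Rx,\ 5)&\text{if }k\ge2.\end{cases}$$
Writing $(\cdot)_\alpha$ for the $\mathcal L_\alpha$-component, we claim that
$$ZW_x=0\quad\Longrightarrow\quad\|(\Pi Z)_\alpha x\|\le C\varepsilon\|Z\|.\tag{A.4}$$

The vector $(\Pi Z)_\alpha x$ is the component of $(\Pi Z-cI)x$ in $V_{\mu+\alpha}\oplus V_{\mu-\alpha}$, for any $c$. So the case $k=1$ follows from Lemma 3.4. For $k\ge2$, choose orthonormal $y_1,y_2\perp\mathcal Lx$. Put $\pi_i=I-y_iy_i^\top$ and $y_\pm=(y_1\pm y_2)/\sqrt2$. Then
$$Z=\pi_1Z\pi_1+\pi_2Z\pi_2-\pi_1\pi_2Z\pi_2\pi_1+(y_1^\top Zy_2)(y_+y_+^\top-y_-y_-^\top).$$
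Each of these five terms has norm at most $\|Z\|$ and annihilates a normal pair containing $x$. Lemma 3.4 proves (A.4).

We deduce the following.

> **(F)** There are no extreme vectors $x,x'$, with weights not orthogonal to $\alpha$, such that $W_{x'}\perp W_x+X_\alpha W_x$.

Suppose that such vectors exist. Let $X=X_\alpha$, let $\pi$ project onto $W_x^\perp$, and put $Z_1=\pi X\pi$ and $Z_2=X-Z_1$. Then $Z_1W_x=0$, $Z_2W_{x'}=0$, and $X=(\Pi Z_1)_\alpha+(\Pi Z_2)_\alpha$. By (A.3) and (A.4),
$$1\le\frac{\|(\Pi Z_1)_\alpha\|_F+\|(\Pi Z_2)_\alpha\|_F}{\|X\|_F}\le C\varepsilon\left(\frac{\|Z_1\|}{\|Xx\|}+\frac{\|Z_2\|}{\|Xx'\|}\right).$$
By Step 1 and (A.3), $\|Z_1\|\le4$, $\|Z_2\|\le8$, and both denominators lie in $[1,2]$. For $k=1$ this gives $1\le12\varepsilon$. For $k\ge2$, the matrix $Z_2=x(Xx)^\top+(Xx)x^\top$ has norm $s=\|Xx\|$, so $1\le5\varepsilon(4/s+s)\le25\varepsilon$. Both contradict $\varepsilon<1/26$.

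*Step 3: the case $k\ge2$ or $r\ge2$.* Here $k\ge1$, and $W_x\subset V_\mu$ for each extreme $x\in V_\mu$. Given a root $\alpha$, choose an extreme $\mu$ with $\langle\mu,\alpha\rangle>0$. Then $W_x+X_\alpha W_x\subset V_\mu\oplus V_{\mu-\alpha}$. By (F), every extreme weight not orthogonal to $\alpha$ is $\mu$ or $\mu-\alpha$. The reflection of $\mu$ in $\alpha^\perp$ is such a weight, so $\mu-\alpha$ is extreme.

It follows that the sum of the extreme weight spaces is invariant, and so all weights are extreme. By (A.3), each element of $\mathfrak g_\alpha$ is a multiple of an isometry $V_{\mu-\alpha}\to V_\mu$ and vanishes on the other weight spaces.

Join two weights when their difference is a root. This graph is connected by irreducibility. Along a path through three distinct weights, the commutator of two nonzero root maps is their nonzero composition. The graph is therefore complete.

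If $r=1$, completeness gives $k=0$, which is excluded. If $r\ge2$ and $k\ge2$, two orthonormal vectors in one weight space violate (F). Hence $r=2$ and $k=1$. Then $\mathcal Lx$ contains every weight space other than $V_\mu$, so every root space has dimension two.

Identify one weight space with $\mathbb C$, and identify the others with it by isometric root maps. Every root space becomes a plane of scalar multiples of orthogonal $2\times2$ matrices, and it contains the identity. Its nonzero elements form a connected set, so they have positive determinant. The plane is thus $\mathbb C$. The commutators $[E,E^\top]$, together with $I$, span the real diagonal matrices. Therefore $\mathcal L$ is the space of Hermitian matrices, that is, $\mathcal L_U^+$ for a complex structure $U$.

*Step 4: the case $r=1$ and $k\le1$.* The commutant of $\mathfrak g$ is a real division algebra that preserves the line $V_\mu$, so it equals $\mathbb R$. Hence $\mathfrak g_{\mathbb C}$ is irreducible on $\mathbb C^d$.

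For extreme $x\in V_\mu$, the line $\mathbb Cx$ is the top eigenspace of $\mu\in\mathfrak a$, so it is a highest-weight line. Skew elements of $\mathfrak g$ that commute with $\mathfrak a$ annihilate $x$. Thus $\mathfrak gx=\mathcal Lx$, and the highest-weight orbit has codimension $k$. The two cited theorems leave five possibilities.

If $\mathfrak g_{\mathbb C}=\mathfrak{sl}_d$, then $\mathcal L=\mathbb S^d=\mathcal L_I^+$.

Suppose $\mathfrak g_{\mathbb C}$ is $\mathfrak{sp}_d$ or $\mathfrak{so}_d$. Its invariant bilinear form is unique up to scale, so it has a real matrix $U=\pm U^\top$, and $\mathfrak g=\{A:A^\top U+UA=0\}$. Since $\mathfrak g$ is closed under transposition, $U^2$ commutes with $\mathfrak g$ and is scalar. After rescaling, $U$ is orthogonal and $\mathcal L=\mathcal L_U^-$.

In the two remaining cases $k=1$, and we contradict (F).

For $\mathfrak g_2$, the only noncompact real form is split. The weights are zero and the six short roots. As $2\mu$ is not a root, $W_x=V_\mu\oplus V_{-\mu}$. Take $\alpha=\mu$. Then $W_x+X_\alpha W_x\subset V_\mu\oplus V_0\oplus V_{-\mu}$. Any short root $\mu'\ne\pm\mu$ is not orthogonal to $\alpha$, and it violates (F).

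For the spin representation, $\mathfrak g\cong\mathfrak{so}(7-q,q)$ with $1\le q\le3$. The restricted weights are $\frac12(\pm1,\dots,\pm1)\in\mathbb R^q$, each of multiplicity $2^{3-q}$. Since $r=1$, we have $q=3$. Again $2\mu$ is not a root, so $W_x=V_\mu\oplus V_{-\mu}$. The choice
$$\alpha=(1,0,0),\qquad\mu=\tfrac12(1,1,1),\qquad\mu'=\tfrac12(1,1,-1)$$
violates (F). ∎

**Proof of Theorem 4.1.** The implications $1\Rightarrow2\Rightarrow3$ are immediate.

Assume 3 and move the base point to $I$, so that $\mathfrak F=\exp\mathcal L$. Lemma 3.3 gives (3.2) with $\varepsilon^2=(1+1/1400)^2-1<1/676$. The case $d=1$ is trivial. If $\mathcal L$ has a proper nonzero invariant subspace, its orthogonal complement is also invariant, and Proposition 4.2 gives $\mathcal L=\mathbb RI$ or $\mathcal L=\mathcal B$. Otherwise Proposition 4.3 applies. This proves 4.

Assume that $\mathfrak F$ is the fixed set of $\sigma=\sigma_U^\pm$. Applying $\sigma$ to both $G$ and $H$ either preserves their relative log-eigenvalues or reflects them about their mean. Thus $\sigma$ preserves $\Delta$, where $\Delta(G,H)$ denotes either $d_{\rm AI}(G,H)$ or $\log\kappa(G^{-1}H)$. Both are pseudometrics, and both grow linearly along affine-invariant geodesics.

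The map $\sigma$ exchanges $H$ and $\sigma(H)$, so it fixes their unique affine-invariant midpoint $M=H\#\sigma(H)$. For every $G\in\mathfrak F$,
$$2\Delta(M,H)=\Delta(\sigma(H),H)\le\Delta(\sigma(H),G)+\Delta(G,H)=2\Delta(G,H).$$
This proves 1 and (4.1). ∎

**Proof of Corollary 4.4.** One or two blocks give a reflection family. With three or more blocks, Proposition 4.2 applies at every point.

For $k\ge2$ Kronecker factors, $\mathcal L$ is spanned by the matrices $I\otimes\cdots\otimes X_j\otimes\cdots\otimes I$. It is a proper subspace of $\mathbb S^d$ and generates the full matrix algebra, so it is not of the form $\mathcal L_U^+$.

Traceless elements of $\mathcal L_U^-$ have symmetric spectrum. So $\mathcal L=\mathcal L_U^-$ forces every factor to have size two, and then $\dim\mathcal L=1+2k$. The dimension of $\mathcal L_U^-$ is $1+pq$ or $1+\frac d2(\frac d2+1)$, which is either $1$ or at least $d=2^k$. Hence $k=2$.

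Conversely, traceless symmetric $2\times2$ matrices anticommute with $J$. Thus $\mathcal L\subset\mathcal L_U^-$ for $U=J\otimes J$, and both spaces have dimension five. Finally, $\sigma_U^-(H)^{-1}H$ is a positive multiple of $(UH)^2$, so (4.1) gives (4.2). ∎

### A.3. Jordan normal spaces

**Proof of Lemma 5.2.** Let $\Psi$ be the orthogonal projection onto $\mathcal N$.

*(a) ⇔ (b).* For nonzero $N\in\mathcal N$, consider the subdifferential
$$\{W:\langle W,N\rangle=\operatorname{osc}N,\ \ \langle W,Z\rangle\le\operatorname{osc}Z\text{ for all }Z\}.$$
It consists of the differences of density matrices supported on the top and bottom eigenspaces of $N$. Its unique element of least Frobenius norm is $D(N)$. Under (a), $\Psi$ maps this set into itself, so it fixes $D(N)$. Conversely, if (b) holds and $N=\Psi Z\ne0$, then $\operatorname{osc}N=\langle D(N),Z\rangle\le\operatorname{osc}Z$.

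*(c) ⇒ (b).* In the cubic case, differentiation gives $N^2Z+NZN+ZN^2\in\mathcal N$ for $N,Z\in\mathcal N$. Hence all odd powers of $N$ lie in $\mathcal N$. Their traces vanish, so $N$ has symmetric spectrum and $D(N)$ is an odd polynomial in $N$.

In the quadratic case, $\mathcal N+\mathbb RE$ is a Jordan algebra. It contains every polynomial in $N$ without constant term, including $D(N)$. Being traceless, $D(N)$ lies in $\mathcal N$.

*(b) ⇒ (c).* Fix a nonzero $N\in\mathcal N$ with spectral projectors $E_i$ of ranks $r_i$. Put $\mathcal C=\mathcal N\cap\operatorname{span}\{E_i\}$. Define an equivalence relation by $i\sim j$ if $E_i/r_i-E_j/r_j\in\mathcal N$.

These differences span $\mathcal C$. Indeed, suppose $F=\sum f_iE_i\in\mathcal C$ is orthogonal to all of them, so that $f$ is constant on each class. For small $t>0$, the coefficients of $F+tN$ are distinct. By (b), its top and bottom indices are equivalent. They also maximize and minimize $f$, so $F$ is scalar and hence zero. Thus $\mathcal C$ consists of all combinations that are traceless on each class. In particular, a singleton class has eigenvalue zero.

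Suppose that $A$ and $B$ are distinct nonsingleton classes and that $A$ is not a pair of equal ranks. Then $A$ supports some $F\in\mathcal C$ with maximum $1$ and minimum greater than $-1$. One may use $E_i-(r_i/r_j)E_j$ if $r_i<r_j$, or $E_i-(E_j+E_l)/2$ for three equal ranks. The class $B$ supports some $F'\in\mathcal C$ with minimum $-1$ and maximum at most $1$. For small $t>0$, the matrix $(1+t)F+F'$ attains its maximum only on $A$ and its minimum only on $B$. Its image under $D$ has trace one on $A$, contradicting (b).

There are thus two possibilities. If all nonsingleton classes are pairs of equal ranks, their eigenvalues are opposite and $N^3\in\mathcal N$. Otherwise, all nonzero eigenvalues lie in one class.

Assume that $\mathcal N$ is not of cubic type. The elements of maximal rank with $N^3\notin\mathcal N$ form a dense open subset $\Omega$ of $\mathcal N$. For $N\in\Omega$, every traceless combination of the projectors for nonzero eigenvalues lies in $\mathcal N$. If $E(N)$ projects onto the range of $N$, then
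$$N^2-\frac{\operatorname{tr}N^2}{\operatorname{rank}N}E(N)\in\mathcal N.$$
By continuity, it suffices to prove that $E(N)$ is constant on $\Omega$. This is clear if $\dim\mathcal N=1$.

Let $\dim\mathcal N\ge2$. Some $N\in\Omega$ has at least three distinct nonzero eigenvalues. Otherwise the ordered spectrum would take finitely many values on the unit sphere of $\mathcal N$, and so would be constant there. Then $N$ and $-N$ would have the same spectrum, making $N^3$ a multiple of $N$ on $\Omega$.

Fix such an $N$, put $E_0=I-E(N)$, and let $Z\in\mathcal N$. Let $F=\sum_{i\ne0}f_iE_i$ be traceless with all $f_i\ne0$. Since $F$ has maximal rank, the Schur complement of $F+tZ$ on $\ker N$ vanishes for small $t$:
$$tE_0ZE_0-t^2\sum_{i\ne0}f_i^{-1}E_0ZE_iZE_0+O(t^3)=0.$$
Hence $E_0ZE_0=0$ and $\sum_{i\ne0}\|E_iZE_0\|_F^2/f_i=0$. With at least three indices, any one $f_i$ can tend to zero while the others have nonzero limits. Therefore $ZE_0=0$. Every element of $\mathcal N$ has range inside that of $N$, with equality on $\Omega$. ∎

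**Proof of Theorem 5.3.** Necessity follows by applying Lemmas 3.3 and 5.2 to $P$ at every point of $\mathfrak F$ near $G_0$.

For sufficiency, choose a geodesic ball $\mathcal U$ about $G_0$ on which $P$ is smooth and each $\mathcal N_{P(H)}$ has Jordan type. Put $f(H)=\log\kappa(P(H)^{-1}H)$. Let $H_s$, $0\le s\le1$, be the geodesic from $G\in\mathfrak F\cap\mathcal U$ to $H\in\mathcal U$, and let $P_s=P(H_s)$. The function $s\mapsto f(H_s)$ is Lipschitz. We bound its derivative wherever it exists.

If $f(H_s)=0$ at an interior point, the derivative is zero. Otherwise, use a congruence to make $P_s=I$. Then $N=\log H_s$ lies in $\mathcal N_I$. Write $D(N)=Q_+-Q_-$. For all $t$,
$$f(H_t)\ge\log\frac{\langle Q_+,H_t\rangle}{\langle Q_+,P_t\rangle}-\log\frac{\langle Q_-,H_t\rangle}{\langle Q_-,P_t\rangle},$$
with equality at $t=s$. The derivatives at $s$ therefore agree, and they equal
$$\langle D(N),H_s^{-1/2}\dot H_sH_s^{-1/2}\rangle-\langle D(N),\dot P_s\rangle.$$
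The second term vanishes by Lemma 5.2. The first is at most $\operatorname{osc}(H_s^{-1/2}\dot H_sH_s^{-1/2})=\log\kappa(G^{-1}H)$. Integration gives $f(H)\le\log\kappa(G^{-1}H)$.

Any $G\in\mathfrak F$ violating this inequality has a positive multiple within distance $\sqrt d\,f(H)$ of $H$. For $H$ close enough to $G_0$, that multiple lies in $\mathcal U$, a contradiction. ∎

**Proof of Corollary 5.4.** Let $\mathcal N$ be spanned by $N_{ij}=e_ie_j^\top+e_je_i^\top$ for $\{i,j\}\in\mathcal Z$. Then $\mathcal N_G=G^{1/2}\mathcal NG^{1/2}$. For a rectangle, this is the space of off-diagonal blocks between the orthogonal subspaces $G^{1/2}\mathbb R^A$ and $G^{1/2}\mathbb R^B$. It has cubic type.

For the converse, we may assume $|\mathcal Z|\ge2$. Quadratic type at $I$ would make the diagonals of all $N_{ij}^2$ proportional, which is false. By compactness of the set of projectors, quadratic type also fails near $I$. Theorem 5.3 therefore gives $NGNGN\in\mathcal N$ for all $N\in\mathcal N$ and all $G\in\mathfrak F$ near $I$.

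Take $G=I$, and let $N$ be the adjacency matrix of the graph $\mathcal Z$. The endpoints of every walk of length three are then adjacent. By induction, so are those of every odd walk. Hence each nontrivial component is complete bipartite.

Suppose that the edges $\{1,2\}$ and $\{3,4\}$ lie in different components. Take $N=N_{12}+N_{34}$ and $G=I+t(e_2e_3^\top+e_3e_2^\top)$. Then $(NGNGN)_{13}=t$, although $\{1,3\}\notin\mathcal Z$. So there is only one nontrivial component. ∎

### A.4. Squaring

**Proof of Theorem 6.1.** Choose $p$-dimensional subspaces $V_\pm$ on which $X=\pm I$. Let $u\in V_+$ and $v\in V_-$ be independent uniformly distributed unit vectors, and put $T=uu^\top-vv^\top$. Then $\operatorname{osc}(X-2T)=2$.

The mean $M=\mathbb ET$ is a difference of density matrices, with $\operatorname{osc}M=\|M\|_F^2=2/p$. Let $C_\pm$ be the orthogonal projection of $\mathbb S^d$ onto the traceless matrices supported on $V_\pm$. The fourth-moment formula on the sphere gives, for any linear map $\Pi$,
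$$\mathbb E\langle\Pi T,T\rangle=\langle\Pi M,M\rangle+\frac{2}{p(p+2)}\operatorname{tr}(\Pi C_++\Pi C_-).\tag{A.5}$$

(a) We may assume $\Gamma\le2$. Take $\Pi$ from Lemma 3.3. Since $\Pi X=X$, applying (3.2) to $X-2T$ gives
$$\Gamma\ge\operatorname{osc}(T-\Pi T)\ge2-\langle\Pi T,T\rangle.$$
We have $\operatorname{osc}\Pi Z\le3\operatorname{osc}Z$ and $\operatorname{osc}C_\pm Z\le\operatorname{osc}Z$. Each $\Pi C_\pm$ annihilates $I$, so it induces an operator with the same trace on the normed space $(\mathbb S^d/\mathbb RI,\operatorname{osc})$. That operator has rank at most $n$ and norm at most $3$, so its trace is at most $3n$. Also $\langle\Pi M,M\rangle\le6/p$. Thus (A.5) is at most $6\delta$, which proves (a).

(b) Let $\Pi$ be the orthogonal projection onto $\mathcal L_I$. Now (A.5) is at most $2/p+2n/p^2\le2\delta$. Fix $T$ with $\|\Pi T\|_F^2\le2\delta$. Put $t=\frac12\log K$ and $H=e^{t(X-2T)}$, so that $\kappa(H)=K$.

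The matrix $Y=\log P(H)-tX$ lies in $\mathcal L_I$. Projection onto a closed convex subset of a Hadamard manifold is nonexpansive, so (3.1) gives
$$\|Y\|_F\le d_{\rm AI}(P(H),e^{tX})\le d_{\rm AI}(H,e^{tX})=2\sqrt2\,t.$$
Using (3.1) again,
$$\log\kappa(P(H)^{-1}H)\ge\langle Y+2tT,T\rangle\ge4t-\|Y\|_F\|\Pi T\|_F\ge(2-2\sqrt\delta)\log K.\qquad∎$$

**Proof of Theorem 6.2.** We use the following concentration inequality [21, Thm. 5.17]. If $F$ is $L$-Lipschitz on $SO(p)\times SO(p)$ for the product Frobenius metric, then under Haar measure
$$\mathbb P(F\ge\mathbb EF+s)\le\exp\big(-(p-2)s^2/(24L^2)\big).$$

Let $E$ be a rank-$k$ orthogonal projector on $\mathbb R^p$. For independent Haar matrices $U,V$, put
$$T=\operatorname{blockdiag}(UEU^\top,-VEV^\top).$$
Then $\|\mathbb ET\|_F=2k/\sqrt d$. If $\|Y\|_F=1$, the function $\langle Y,T\rangle$ is $2$-Lipschitz. Since $p-2\ge d/4$, taking $s=20k/\sqrt d$ gives
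$$\mathbb P\big(\langle Y,T\rangle\ge22k/\sqrt d\big)\le e^{-k^2}.$$
Put $Y_G=\log H_0-\log G$. A union bound gives one $T$ such that $\langle Y_G,T\rangle\le22k\|Y_G\|_F/\sqrt d$ for every $G\in\mathfrak F$.

Define $\log H=\log H_0-(\log K)T$. The eigenvalues of $H$ are $1$ and $K$, and $d_{\rm AI}(H,H_0)=\sqrt{2k}\log K$. Since $T/k$ is a difference of density matrices, (3.1) gives
$$\log\kappa(G^{-1}H)\ge\frac1k\big\langle(\log K)T-Y_G,\ T\big\rangle\ge2\log K-\frac{22}{\sqrt d}\,d_{\rm AI}(G,H_0).$$
If $d_{\rm AI}(G,H)\le\Lambda\,d_{\rm AI}(H,\mathfrak F)$, then $d_{\rm AI}(G,H_0)\le(1+\Lambda)\sqrt{2k}\log K$. The claim follows from $22\sqrt2<32$. ∎
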